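# Uncertainty Decay for ActiveCQ: A Short Proof without Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are expensive, a causal quantity (CQ) can be estimated by measuring the individuals who most reduce its posterior uncertainty. The main theorem of Gao & Sejdinovic (2025) states that, for a submodular utility, the posterior variance after $n_B$ acquisitions exceeds its irreducible value by at most $C\gamma_{n_B}/\sqrt{n_B}$, where $\gamma_{n_B}$ is the maximum information gain. We derive this theorem from one covariance identity and a telescoping sum, adapting a classical idea from greedy approximation. The proof treats information gain and total variance reduction together and allows batches. It needs no submodularity, approximate Markov boundary or invertible kernel matrix. The same identity also shows that the factor $\gamma_{n_B}$ can be removed.

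## 1 Introduction

Many CQs, including average and conditional average treatment effects (ATE, CATE) and the effect on the treated (ATT), are integrals of an outcome regression function. The ActiveCQ framework (Gao & Sejdinovic, 2025) gives this function a Gaussian process (GP) prior. It then acquires outcomes from a pool by maximizing either the information gain (IG) about the CQs or their total variance reduction (TVR). Its convergence guarantee, Theorem 2 of that paper, rests on the analysis of transductive active learning by Hübotter et al. (2024). The acquisition rules are elementary but that analysis is long, which raises the following question.

> **Key Question:** Can the decay of posterior uncertainty be read directly from the effect of a single query?

**Challenges.** A CQ is not itself observable, so a large variance does not obviously imply that any one query is useful. The existing proof handles this in four stages:

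1. It constructs an *approximate Markov boundary*, an auxiliary multiset whose outcomes would remove all but $\epsilon$ of the reducible variance, and bounds its size.
2. It converts variance into the information carried by that multiset.
3. It uses submodularity to pass from the multiset to single queries, and bounds the decay of their gains.
4. It tunes $\epsilon$.

These stages draw on four results of Hübotter et al. (C.13, C.17, C.19 and C.20). They also involve the information gain about the regression function, whose relation to $\gamma_{n_B}$ is left open in a footnote. Moreover, Gao & Sejdinovic note that submodularity may fail for CATE and ATT.

**Contributions.** We replace these stages with one lemma: *the squared reducible variance of any target is at most a constant times the gain of the best single query.* Summing over rounds proves the theorem without its submodularity assumption (Sec. 4.1). The complete proof, in App. A, uses only Gaussian conditioning and basic properties of mutual information. Separately, we sharpen the rate to $O(n_B^{-1})$ for TVR and to $O(n_B^{-1/2})$ for IG, and show that the latter is attained (Sec. 4.2).

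## 2 Preliminaries

**Outcome Model.** An input $x=(a,z,s)$ consists of a treatment, effect modifiers and adjustment variables. Querying $x$ returns $y_x=f(x)+\varepsilon$. Here $f$ is a GP, and the noise terms are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $f$. An initial labeled set is absorbed by taking the law of $f$ to be its posterior given that set. Means play no role below, so we center all variables.

**Causal Quantities.** The targets are $\tau=(\tau_1,\dots,\tau_{n_I})$. For CATE at the pairs of interest $(a_i,z_i)$, they are

$$\tau_i=\hat\tau(a_i,z_i)=\int f(a_i,z_i,s)\,\mathbb P_{s|z}(ds\mid z_i).$$

We use only that $(\tau,f)$ is jointly Gaussian and independent of the noise. This also holds for ATE, ATT and ATE under distribution shift. It remains true when the integrating measure is replaced by a Monte Carlo estimate or an empirical mean embedding. As in the original analysis, the kernel, noise level and integrating measure stay fixed during acquisition.

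## 3 The Problem Formulation

**Pool.** The pool $\mathcal D_P$ has $n_P<\infty$ inputs. We cover both sampling protocols that appear in Gao & Sejdinovic (2025), and write $g=(g_x)_{x\in\mathcal D_P}$ for full knowledge of the pool.

- *With replacement*, as in the multisets of their proof, every input remains available and each query has fresh noise. Here $g_x=f(x)$.
- *Without replacement*, as in their algorithm, an input is available until it is queried. Here $g_x=y_x$.

**Utilities.** For a collection $X$ of queries allowed by the protocol, let

$$U_{\rm IG}(X)=\mathrm I(\tau;y_X),\qquad U_{\rm TVR}(X)=\sum_{i=1}^{n_I}\big(\operatorname{Var}[\tau_i]-\operatorname{Var}[\tau_i\mid y_X]\big).$$

We have added a constant to the TVR utility so that both utilities vanish at $X=\emptyset$. Both are nondecreasing in $X$.

**Acquisition.** Each round acquires between $1$ and $n_b$ outcomes. Let $X_t$ be the queries made in the first $t$ rounds, with $X_0=\emptyset$. Define the best single-query gain

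$$\Gamma_t=\max_{x\text{ available}}\big(U(X_t\cup\{x\})-U(X_t)\big),$$

where unions count multiplicity and $\Gamma_t=0$ if the pool is exhausted. We say that acquisition *follows $U$* if, in every round,

$$U(X_{t+1})-U(X_t)\ \ge\ \Gamma_t. \tag{1}$$

Sequential selection, greedy batches and top-$n_b$ batches satisfy (1), because each includes a best single query and $U$ is nondecreasing. An exactly optimal batch does at least as well. Gaussian conditional covariances do not depend on the observed values, so we may regard the sequence $(X_t)$ as deterministic.

## 4 Uncertainty Decay Analysis

> **Key Principle:** The reducible variance of a CQ is a fixed linear combination of its posterior covariances with the pool. While that variance is large, one of these covariances is large, and the corresponding query is useful.

### 4.1 Bounding the Marginal Variance

**Definition 1.** The *maximum information gain* and the *irreducible uncertainty* are

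$$\gamma_n=\max_{|X|\le n}\mathrm I(\tau;y_X),\qquad \eta_i^2=\operatorname{Var}[\tau_i\mid g].$$

To state explicit constants, project each target orthogonally onto the span of the $g_x$:

$$\tau_i=w_i^\top g+r_i,\qquad \operatorname{Cov}(r_i,g)=0,\qquad \operatorname{Var}[r_i]=\eta_i^2. \tag{2}$$

The span is finite-dimensional, so such weights exist even when the covariance of $g$ is singular. Fix any choice of them, and put

$$L=\max_i\|w_i\|_1,\qquad \sigma_I^2=\max_i\operatorname{Var}[\tau_i],\qquad \tilde\sigma^2=\max_{x\in\mathcal D_P}\operatorname{Var}[y_x].$$

**Theorem 1.** *Let $X$ consist of $n_B\ge1$ queries acquired by following $U_{\rm IG}$ or $U_{\rm TVR}$. Then every target satisfies*

$$\operatorname{Var}[\tau_i\mid y_X]-\eta_i^2\ \le\ L\sigma_I\tilde\sigma\sqrt{\frac{n_b}{n_B}}\times\begin{cases}\sqrt{2\gamma_{n_B}}&\text{for IG},\\ \sqrt{n_I}&\text{for TVR}.\end{cases} \tag{3}$$

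*In particular, there is a constant $C>0$, independent of $n_B$ and $i$, such that*

$$\operatorname{Var}[\tau_i\mid y_X]\ \le\ \eta_i^2+C\,\frac{\gamma_{n_B}}{\sqrt{n_B}}. \tag{4}$$

Inequality (4) is the conclusion of Theorem 2 of Gao & Sejdinovic (2025). The proof is in App. A. As in the original result, $C$ depends on the model and the pool; App. B.2 compares the constants.

### 4.2 Sharper Rates

The next result is not needed for Theorem 1. It is proved in App. B.1.

**Proposition 1.** *In the setting of Theorem 1:*

*(a) IG satisfies* $\operatorname{Var}[\tau_i\mid y_X]-\eta_i^2\le (L\sigma_I\tilde\sigma^2/\sigma)\,n_b\sqrt{n_P/n_B}$.

*(b) TVR satisfies* $\operatorname{Var}[\tau_i\mid y_X]-\eta_i^2\le n_I^2L^2\tilde\sigma^2\,n_b/n_B$.

*(c) There is an instance with replacement, with $U_{\rm IG}$ submodular, in which sequential IG gives* $\operatorname{Var}[\tau_2\mid y_X]-\eta_2^2\ge 1/(4\sqrt{n_B+1})$ *for every $n_B$.*

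## 5 Related Work

Earlier work relevant to Theorem 1 falls into two lines. The first is transductive active learning. Hübotter et al. (2024, Thm. 3.3) established (4) for point evaluations under submodularity, and also discussed weak submodularity. Gao & Sejdinovic (2025) carried the argument over to CQs, and Gao et al. (2026) again use approximate Markov boundaries for causal experimental design. The decomposition (2) already appears in the first two papers, where it serves to construct the boundary. We apply it directly to the current posterior.

The second line is greedy approximation. Bounding a squared residual by an $\ell_1$ norm times the largest inner product with a dictionary element is classical (DeVore & Temlyakov, 1996; Barron et al., 2008). We borrow that step, as well as the recursion behind Proposition 1(b). Santin et al. (2020, Thm. 19) obtain the corresponding rate for greedy noise-free quadrature of one functional, and Karvonen & Santin (2026) improve it under smoothness. For a scalar target and repeated Gaussian signals, Liang & Mu (2018, Lem. 9) give a related quadratic lower bound on variance reduction. Bounding a sum of one-step information gains by $\gamma_n$ is standard in GP bandits (Srinivas et al., 2012). Our contribution is to observe that these ideas suffice for (4), with several targets, an irreducible remainder and either utility.

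## 6 Conclusion

The ActiveCQ guarantee follows from regressing each target on the pool and summing the gains of successive rounds. Submodularity is unnecessary, so the guarantee holds for CATE and ATT on the same terms as for ATE. Like the original theorem, it concerns the posterior variance of a fixed GP model. Refitting hyperparameters between rounds, and error in the estimated integrating measure, require a separate analysis.

# Appendix

## A Convergence Analysis

A subscript $t$ on $\operatorname{Var}$, $\operatorname{Cov}$ or $\mathrm I$ denotes conditioning on $y_{X_t}$. The *reducible variance* of target $i$ after $t$ rounds is $e_{t,i}=\operatorname{Var}_t[\tau_i]-\eta_i^2$.

### A.1 The Gain of a Single Query

**Lemma 2.** *Let $\kappa=1$ for TVR and $\kappa=2\sigma_I^2$ for IG. Then $e_{t,i}$ is nonnegative and nonincreasing in $t$, and*

$$e_{t,i}^2\ \le\ \kappa L^2\tilde\sigma^2\,\Gamma_t. \tag{5}$$

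*Proof.* Each outcome is either a coordinate of $g$, or such a coordinate plus noise independent of $r_i$. Hence the residual $r_i$ in (2) is uncorrelated with $(g,y_{X_t})$, and so independent of it by joint Gaussianity. It follows that

$$e_{t,i}=\operatorname{Var}_t[w_i^\top g]=\operatorname{Cov}_t(\tau_i,w_i^\top g)=\sum_{x\in\mathcal D_P}w_{ix}\operatorname{Cov}_t(\tau_i,g_x). \tag{6}$$

The first equality shows that $e_{t,i}$ is nonnegative and nonincreasing.

To prove (5), we may assume $e_{t,i}>0$. By (6), some $x$ has $|\operatorname{Cov}_t(\tau_i,g_x)|\ge e_{t,i}/L$. This $x$ is available, since otherwise $g_x$ would already be observed and the covariance would vanish. In both protocols, the outcome of querying it satisfies $\operatorname{Cov}_t(\tau_i,y_x)=\operatorname{Cov}_t(\tau_i,g_x)$. The query therefore lowers the variance of $\tau_i$ by

$$\delta=\frac{\operatorname{Cov}_t(\tau_i,y_x)^2}{\operatorname{Var}_t[y_x]}\ \ge\ \frac{e_{t,i}^2}{L^2\tilde\sigma^2}.$$

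For TVR, the other target variances cannot increase, so $\Gamma_t\ge\delta$. For IG, the chain rule and $-\log(1-u)\ge u$ give

$$\Gamma_t\ \ge\ \mathrm I_t(\tau;y_x)\ \ge\ \mathrm I_t(\tau_i;y_x)=-\frac12\log\Big(1-\frac{\delta}{\operatorname{Var}_t[\tau_i]}\Big)\ \ge\ \frac{\delta}{2\sigma_I^2}.$$

In both cases $\delta\le\kappa\Gamma_t$, which proves (5). ∎

### A.2 Proof of Theorem 1

Let $M$ be the number of rounds, so that $X=X_M$ and $M\ge n_B/n_b$. By Lemma 2 and (1),

$$M\,e_{M,i}^2\ \le\ \sum_{t=0}^{M-1}e_{t,i}^2\ \le\ \kappa L^2\tilde\sigma^2\sum_{t=0}^{M-1}\big(U(X_{t+1})-U(X_t)\big)=\kappa L^2\tilde\sigma^2\,U(X).$$

By definition, $U_{\rm IG}(X)\le\gamma_{n_B}$ and $U_{\rm TVR}(X)\le n_I\sigma_I^2$. This proves (3).

If $\gamma_1>0$, then (3) and $\gamma_{n_B}\ge\gamma_1$ give (4) with

$$C_{\rm IG}=L\sigma_I\tilde\sigma\sqrt{2n_b/\gamma_1},\qquad C_{\rm TVR}=L\sigma_I\tilde\sigma\sqrt{n_bn_I}\,/\gamma_1.$$

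If $\gamma_1=0$, then $\tau$ is uncorrelated with every $y_x$, and hence independent of $g$. Thus $\eta_i^2=\operatorname{Var}[\tau_i]$, and (4) holds with any $C>0$. ∎

## B Further Results and Discussion

### B.1 Proof of Proposition 1

**(a)** Order the queries within each batch arbitrarily, and say that a query has *index* $k$ if it is the $k$-th query of its input $x$. Put $u=\operatorname{Var}[f(x)]$. Just before a query of index $k$, the posterior variance $v$ of $f(x)$ is at most its variance given only the $k-1$ earlier outcomes at $x$. Hence

$$v\le\frac{u\sigma^2}{\sigma^2+(k-1)u}\le\frac{u+\sigma^2}{k}\le\frac{\tilde\sigma^2}{k}.$$

By data processing, this query increases $U_{\rm IG}$ by at most $\frac12\log(1+v/\sigma^2)\le\tilde\sigma^2/(2\sigma^2k)$.

Fewer than $M$ queries have index below $M/n_P$, so one of the $M$ rounds contains no such query. If that round leads from $X_t$ to $X_{t+1}$, then

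$$\Gamma_t\le U_{\rm IG}(X_{t+1})-U_{\rm IG}(X_t)\le\frac{n_bn_P\tilde\sigma^2}{2\sigma^2M}.$$

The claim follows from (5), $e_{M,i}\le e_{t,i}$ and $M\ge n_B/n_b$.

**(b)** Let $E_t=\sum_ie_{t,i}$ and $A=n_I^2L^2\tilde\sigma^2$. We may assume $E_M>0$. Applying (5) to the largest $e_{t,i}$ and using (1) gives $E_t-E_{t+1}\ge\Gamma_t\ge E_t^2/A$. Therefore

$$\frac1{E_{t+1}}-\frac1{E_t}=\frac{E_t-E_{t+1}}{E_tE_{t+1}}\ge\frac1A.$$

Summing over $t<M$ yields $e_{M,i}\le E_M\le A/M\le An_b/n_B$.

**(c)** Let $f(x_1),f(x_2),f(x_3)$ be independent standard normals, with $\sigma^2=1$ and $\mathcal D_P=\{x_1,x_2\}$. Take

$$\tau_1=f(x_1),\qquad \tau_2=\tfrac12\big(f(x_2)+f(x_3)\big).$$

These are CATEs whose conditional covariate laws are uniform on one point and on two points, respectively. After $j$ queries at $x_1$ and $k$ at $x_2$, the reducible variance of $\tau_2$ is $1/(4(k+1))$, and

$$U_{\rm IG}=\tfrac12\log(j+1)+\tfrac12\log\frac{2(k+1)}{k+2}.$$

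The gains from a further query at $x_1$ and at $x_2$ are, respectively,

$$\tfrac12\log\Big(1+\frac1{j+1}\Big)\qquad\text{and}\qquad\tfrac12\log\Big(1+\frac1{(k+1)(k+3)}\Big).$$

Both are nonincreasing in $(j,k)$, so the utility is submodular. IG selects $x_2$ only when $(k+1)(k+3)\le j+1$. If $x_2$ is selected $K\ge1$ times among $n_B$ queries, its last selection therefore gives $K(K+2)\le n_B$. Thus $K+1\le\sqrt{n_B+1}$, which also holds for $K=0$, and the claim follows. ∎

### B.2 Comparison with the Original Statement

**Size of the Constant.** The constant in Gao & Sejdinovic (2025, App. D) involves $n_P$ divided by the smallest eigenvalue of the pool kernel matrix. Suppose likewise that the covariance of $g$ has smallest eigenvalue $\lambda>0$. For a target with $\|w_i\|_1=L$, we have $e_{0,i}=\operatorname{Var}[w_i^\top g]\ge\lambda L^2/n_P$. The IG case of (5) at $t=0$, where $\Gamma_0=\gamma_1$, then gives

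$$L\le\sqrt{2\gamma_1}\;\sigma_I\tilde\sigma\,n_P/\lambda.$$

Hence $C_{\rm IG}\le2\sqrt{n_b}\,n_P\sigma_I^2\tilde\sigma^2/\lambda$. For $n_b=1$, this has the same form as the constant $c$ in their proof. Inserting the bound on $L$ into Proposition 1(b) also gives a TVR constant free of $\gamma_1$.

**Other Conventions for the Information Gain.** We define $\gamma_n$ through the targets of interest, in agreement with the IG utility. The displayed definition in the original paper indexes the targets by $T$ rather than $I$ and shows no conditioning on the initial data. Its appendix uses the pool values of $f$ in place of $\tau$. Since the bounds in Proposition 1(a) and (b) do not involve $\gamma_n$, inequality (4) holds for *any* nondecreasing sequence with $\gamma_1>0$. It therefore holds under each of these conventions unless the corresponding information gain is identically zero.

**Other Conventions for the Irreducible Uncertainty.** Omitting the initial labeled set from the conditioning can only increase $\eta_i^2$, which weakens (4). One may also use $\operatorname{Var}[\tau_i\mid (f(x))_{x\in\mathcal D_P}]$ while sampling without replacement. Then $n_B\le n_P$, so (4) holds immediately with $C=\sigma_I^2\sqrt{n_P}/\gamma_1$. The case $\gamma_1=0$ is handled as in App. A.2.
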